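\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{exam}{Example}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}

\begin{document}

\title{A short proof of the non-convex relaxed minimax theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be convex sets, with $A$ compact, and let $f:A\times B\to\Rb$ be concave and upper semicontinuous in its first variable. We prove that $\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y)$, where $D$ consists of the points $x\in A$ for which $f(x,\cdot)$ is convex and omits the value $-\infty$. Both relaxed minimax theorems of Ghitri and Hantoute are special cases. The proof minimizes one finite sum of squares over $A$ and reads off the required point of $B$ from the minimizer. It uses no conjugate functions, separation theorem, fixed point theorem or induction.
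\end{abstract}

\section{Introduction}\label{intro}

Consider a nonempty compact convex set $A$, a nonempty convex set $B$, and a function $f$ on $A\times B$ whose sections $f(\cdot,y)$ are concave and upper semicontinuous. If $f$ is real-valued and every section $f(x,\cdot)$ is convex, then Fan's minimax theorem \cite{Fan} gives
\begin{equation}\label{fan}
\inf_{y\in B}\sup_{x\in A}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y).
\end{equation}
Ghitri and Hantoute \cite{GH} showed that these last two assumptions can be relaxed if the supremum on the left is restricted to suitable points. Their main result \cite[Theorem 7 and Corollary 8]{GH} allows infinite values and retains the points $x$ for which $f(x,\cdot)$, extended by $+\infty$ outside $B$, is proper, convex and lower semicontinuous. Their second result \cite[Theorem 9]{GH} requires $f$ to be finite and retains all the points $x$ for which $f(x,\cdot)$ is convex.

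The proofs in \cite{GH}, which are the only ones we know for these statements, rest on Moreau's biconjugate theorem and on the semicontinuity of a marginal function. The second result also needs a reduction to finite-dimensional subspaces, a formula for the closure of a supremum, and a minimax theorem for monotone nets. This suggests two questions.

(1) Are the two results instances of one statement, in which neither finiteness nor lower semicontinuity is assumed?

(2) Can that statement be proved directly from the definitions of compactness and convexity?

The following result and its proof answer both in the affirmative.

\begin{description}
\item[Theorem (see Theorem \ref{main})] Let $f$ take values in $\Rb$, and let $D$ be the set of $x\in A$ such that $f(x,\cdot)$ is convex and nowhere $-\infty$ on $B$. Then
\[
\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y).
\]
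\end{description}

The idea is as follows. If the right-hand side is negative, compactness provides $y_1,\dots,y_n\in B$ such that, at every $x\in A$, some $f(x,y_i)$ is negative. Choose $x$ to minimize the sum of the squares of the negative parts of these $n$ numbers. The average of the $y_i$, weighted by those negative parts, is then a point $b$ with $f(\cdot,b)\le0$ on $D$. The next example shows that the statement covers slightly more than the two results of \cite{GH} together.

\medskip
\textbf{Example:} Take $A=[0,1]$, $B=(0,1)$ and $f(x,y)=\log x-xy$, with $\log0=-\infty$. This function is not finite, and no section $f(x,\cdot)$, extended by $+\infty$ to $\R$, is both proper and lower semicontinuous. The first result of \cite{GH} is therefore vacuous, and the second does not apply. Here $D=(0,1]$, and both sides of the inequality above equal $-1$.
\medskip

Several short proofs are known in the classical case (\ref{fan}). Those of Kneser \cite{Kn} and Komiya \cite{Ko} treat two points of $B$ first and continue by induction. Those of Borwein and Zhuang \cite{BZ} and Frenk and Kassay \cite{FK} use separation in $\R^n$ after passing to a finite subcover; see also \cite[Theorem 5.1]{BMN}. The separation step is essentially the theorem of the alternative of Fan, Glicksberg and Hoffman \cite{FGH}. That scheme can also be adapted to the relaxed statements. One then has to build an auxiliary convex set, invoke a separation theorem, and determine the signs of the resulting multipliers. We keep the finite subcover and replace those three steps by one minimization, which gives explicit weights that are nonnegative by definition.

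The use of squared positive or negative parts is not new. It goes back to Brown and von Neumann \cite{BvN} and to Nikaid\^o's proof of the minimax theorem \cite{Ni}, which is the closest precedent for our argument. In Calder's recent version of that proof \cite{Ca}, both sets are compact, $f$ is continuous, an integral penalty is minimized in both variables, and a skew-symmetry argument finishes the proof. Taking constraint violations as multipliers is also familiar from McShane's proof of the Lagrange rule \cite{Mc}. Geometrically, our computation is a form of the nearest-point argument of von Neumann and Morgenstern \cite{vNM}. Our contribution is to run this method in the variable $x$ alone. In that form it needs no topology on $B$, it accommodates infinite values, and it uses the convexity of $f(x,\cdot)$ only at the point being tested.

Section \ref{prelim} fixes the terminology, and Section \ref{secmain} contains the whole proof. In Section \ref{secrel} we specialize the theorem to the statements of \cite{GH} and show that the value $-\infty$ has to be excluded.

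\section{Preliminaries}\label{prelim}

In what follows, $X$ and $Y$ are real vector spaces and $\Rb:=\R\cup\{-\infty,+\infty\}$. A set $A\subset X$ is called compact when it is compact for a given topology on $A$; this topology need not be Hausdorff or related to the linear structure. We put $\sup\emptyset:=-\infty$ and $u^-:=\max\{-u,0\}$ for $u\in\Rb$. The Euclidean inner product and norm of $\R^n$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

As in \cite{GH}, a function on a convex set is convex when its epigraph is convex, and concave when its negative is convex. Thus $g:A\to\Rb$ is concave exactly when, for all $a,z\in A$, $r,s\in\R$ and $t\in(0,1)$,
\begin{equation}\label{concave}
g(a)\ge s,\quad g(z)\ge r\quad\Longrightarrow\quad g((1-t)a+tz)\ge(1-t)s+tr.
\end{equation}
A convex function $h$ that omits the value $-\infty$ satisfies Jensen's inequality $h(\sum_i\lambda_iy_i)\le\sum_i\lambda_ih(y_i)$ for finitely many positive weights $\lambda_i$ with sum $1$.

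A function $g:A\to\Rb$ is upper semicontinuous (usc) when the sets $\{g<\alpha\}$, $\alpha\in\R$, are open in $A$, and lower semicontinuous (lsc) when $-g$ is usc. Any infimum of usc functions is usc. If $g$ is usc, then $(g^-)^2$ is lsc, and finite sums of lsc functions with values in $[0,+\infty]$ are lsc. On a nonempty compact set, usc functions attain their supremum and lsc functions attain their infimum.

When $Y$ is locally convex, $\Gamma_0(Y)$ denotes the set of lsc convex functions on $Y$ that are proper, that is, nowhere $-\infty$ and not identically $+\infty$. For $B\subset Y$, the function $h+\mathrm{I}_B$ equals $h$ on $B$ and $+\infty$ outside $B$. These last two notions are needed only to state the results of \cite{GH}.

\section{Minimax theorem with infinite values}\label{secmain}

We now prove the result announced in the introduction.

\begin{theo}\label{main}
Let $A\subset X$ and $B\subset Y$ be nonempty convex sets, and let $f:A\times B\to\Rb$. Suppose that:

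$(i)$ $A$ is compact;

$(ii)$ $f(\cdot,y)$ is concave and usc for each $y\in B$.

\noindent Then
\begin{equation}\label{ineq}
\inf_{y\in B}\sup_{x\in D}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y),
\end{equation}
where
\[
D:=\{x\in A:\ f(x,\cdot)\text{ is convex and nowhere }-\infty\text{ on }B\}.
\]
\end{theo}

\begin{dem}
The maximum exists because $\inf_{y\in B}f(\cdot,y)$ is usc, and we may suppose that $D\ne\emptyset$. It suffices to find, for each real $\alpha$ greater than this maximum, a point $b\in B$ with $f(\cdot,b)\le\alpha$ on $D$. Replacing $f$ by $f-\alpha$, we take $\alpha=0$.

The open sets $\{x\in A:f(x,y)<0\}$, $y\in B$, cover $A$, so finitely many of them, given by $y_1,\dots,y_n$, already do. Hence the lsc function
\[
P(x):=\sum_{i=1}^n\big(f(x,y_i)^-\big)^2
\]
is strictly positive on $A$. It is also finite on $D$. Let $a$ minimize $P$ over $A$, and put $p_i:=f(a,y_i)^-$. Since $0<P(a)<+\infty$, the $p_i$ are nonnegative real numbers, not all zero, and we can define
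\[
b:=\frac{p_1y_1+\dots+p_ny_n}{p_1+\dots+p_n}\in B.
\]

Fix $z\in D$ and any real numbers $r_i\le f(z,y_i)$, $1\le i\le n$. As $f(a,y_i)\ge-p_i$, concavity (\ref{concave}) gives $f((1-t)a+tz,y_i)\ge tr_i-(1-t)p_i$ for $0<t<1$. The negative part of the left-hand side is thus at most $|tr_i-(1-t)p_i|$, and so
\begin{align*}
\|p\|^2=P(a)\le P((1-t)a+tz)&\le\|tr-(1-t)p\|^2\\
&\le\|p\|^2-2t(1-t)\langle p,r\rangle+t^2\|r\|^2.
\end{align*}
Cancel $\|p\|^2$, divide by $t$ and let $t\downarrow0$ to get $\langle p,r\rangle\le0$. Now let each $r_i$ increase to $f(z,y_i)\in(-\infty,+\infty]$. Together with Jensen's inequality for $f(z,\cdot)$, this yields
\[
(p_1+\dots+p_n)\,f(z,b)\le\sum_{i:\,p_i>0}p_i\,f(z,y_i)\le0.
\]
Thus $f(z,b)\le0$ for every $z\in D$.
\end{dem}

The minimizer $a$ need not belong to $D$, and $D$ need not be convex or closed. The segment from $a$ to $z$ only has to stay in $A$, because convexity in $y$ is used just once, at its endpoint $z$.

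\section{The two relaxed minimax theorems}\label{secrel}

In this section $X$ and $Y$ are locally convex spaces, as in \cite{GH}. The first corollary is \cite[Corollary 8]{GH}; its case $B=Y$ is the main theorem \cite[Theorem 7]{GH}. The set $B$ is not assumed to be convex.

\begin{cor}\label{first}
Let $f:X\times Y\to\Rb$, let $A\subset X$ be nonempty, compact and convex, and let $B\subset Y$ be nonempty. If $f(\cdot,y)$ is concave and usc for each $y\in B$, then
\[
\inf_{y\in B}\sup_{x\in A_0}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y),
\]
where $A_0:=\{x\in A:f(x,\cdot)+\mathrm{I}_B\in\Gamma_0(Y)\}$.
\end{cor}

\begin{dem}
We may suppose that $A_0\ne\emptyset$. Apply Theorem \ref{main} on $A\times Y$ to the function $f(x,y)+\mathrm{I}_B(y)$. For $y\notin B$ this function is constantly $+\infty$ in $x$, so condition $(ii)$ holds, and such points $y$ affect neither infimum. The corresponding set $D$ contains $A_0$.
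\end{dem}

The second corollary is \cite[Theorem 9]{GH}. When $A_1=A$ it reduces to the classical inequality (\ref{fan}).

\begin{cor}\label{second}
Let $A\subset X$ and $B\subset Y$ be nonempty convex sets, with $A$ compact, and let $f:X\times Y\to\Rb$ be finite on $A\times B$. If $f(\cdot,y)$ is concave and usc for each $y\in B$, then
\[
\inf_{y\in B}\sup_{x\in A_1}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y),
\]
where $A_1:=\{x\in A:f(x,\cdot)\text{ is convex}\}$.
\end{cor}

\begin{dem}
Apply Theorem \ref{main} to the restriction of $f$ to $A\times B$, and note that $A_1\subset D$.
\end{dem}

Theorem \ref{main} removes lower semicontinuity from the definition of $A_0$. The exclusion of $-\infty$ cannot be removed, even if lower semicontinuity is kept.

\begin{exam}
Let $A=[0,1]$ and $B=\R$. Put $S_y:=\{0\}$ for $y\le-1$, $S_y:=[0,1]$ for $|y|<1$, and $S_y:=\{1\}$ for $y\ge1$. Define $f(x,y):=+\infty$ if $x\in S_y$, and $f(x,y):=-\infty$ otherwise. Each $f(\cdot,y)$ is concave and usc, since $S_y$ is a closed interval. The functions $f(0,\cdot)$ and $f(1,\cdot)$ are convex and lsc, with epigraphs $[1,+\infty)\times\R$ and $(-\infty,-1]\times\R$. Every $S_y$ contains $0$ or $1$, but no point lies in all the $S_y$. Consequently,
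\[
\inf_{y\in B}\sup_{x\in\{0,1\}}f(x,y)=+\infty
\qquad\text{and}\qquad
\max_{x\in A}\inf_{y\in B}f(x,y)=-\infty.
\]
\end{exam}

\begin{thebibliography}{99}

\bibitem{BMN} N.X.D. Bao, B.S. Mordukhovich and N.M. Nam, Nash equilibrium and minimax theorems via variational tools of convex analysis, arXiv:2408.14433 (2024).

\bibitem{BZ} J.M. Borwein and D. Zhuang, On Fan's minimax theorem, Math. Programming 34 (1986), 232--234.

\bibitem{BvN} G.W. Brown and J. von Neumann, Solutions of games by differential equations, in: Contributions to the Theory of Games, Ann. of Math. Studies 24, Princeton University Press, 1950, 73--79.

\bibitem{Ca} J. Calder, An elementary proof of a minimax theorem, arXiv:2511.19416 (2025).

\bibitem{Fan} K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42--47.

\bibitem{FGH} K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957), 617--622.

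\bibitem{FK} J.B.G. Frenk and G. Kassay, Minimax results and finite-dimensional separation, J. Optim. Theory Appl. 113 (2002), 409--421.

\bibitem{GH} M.I.A. Ghitri and A. Hantoute, A non-convex relaxed version of minimax theorems, arXiv:2308.09111 (2023).

\bibitem{Kn} H. Kneser, Sur un th\'eor\`eme fondamental de la th\'eorie des jeux, C. R. Acad. Sci. Paris 234 (1952), 2418--2420.

\bibitem{Ko} H. Komiya, Elementary proof for Sion's minimax theorem, Kodai Math. J. 11 (1988), 5--7.

\bibitem{Mc} E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973), 922--925.

\bibitem{vNM} J. von Neumann and O. Morgenstern, Theory of Games and Economic Behavior, Princeton University Press, 1944.

\bibitem{Ni} H. Nikaid\^o, On a method of proof for the minimax theorem, Proc. Amer. Math. Soc. 10 (1959), 205--212.

\end{thebibliography}

\end{document}
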